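# A Short Proof of Tight Sample Compression for Multi-label Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samei, Semukhin, Yang and Zilles state that every maximum multi-label class of dimension $d$ has a tight sample compression scheme of size $d$, provided that the notion of dimension is based on spanning families and has the reduction property. This paper gives a short, self-contained proof. Its core is one identity: on the class, the indicator function of a sample equals the sum of the indicator functions of its Floyd–Warmuth compression sets, up to terms of degree less than $d$. Evaluating this identity at a single concept shows both that the required compression set exists and that it is unique. The proof treats all numbers of labels alike, and for two labels it yields the optimal unlabeled compression of maximum classes.

**Keywords:** multi-label concept class, maximum class, sample compression, interpolation

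## 1. Introduction

A sample compression scheme (Littlestone and Warmuth, 1986) replaces each sample of a concept class by a small subsample from which all its labels can be recovered. The sample compression conjecture asks for schemes whose size is linear in the VC-dimension. For binary *maximum* classes, those attaining Sauer's bound, Floyd and Warmuth (1995) obtained size equal to the dimension. Kuzmin and Warmuth (2007) proposed a scheme of the same size that stores no labels.

Samei, Semukhin, Yang and Zilles, in a manuscript cited below as SSYZ, considered instances with more than two labels. Their substitute for an unlabeled scheme is a *tight* scheme, which has one compression set per concept and exactly one way of compressing each sample. Their main result (SSYZ, Theorem 30) is that maximum classes of dimension $d$ have tight schemes of size $d$ whenever the notion of dimension is based on spanning families and has the *reduction property*.

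Their argument uses twelve intermediate statements and three algorithms. It rests on the uniqueness of a certain perfect matching (SSYZ, Theorem 41), which generalizes a claim of Kuzmin and Warmuth. Chalopin et al. (2022) refuted that claim using a construction of Hall (2004), and noted that its multi-label version fails too. We know of no earlier correct proof of the theorem for more than two labels.

For two labels, Chalopin et al. (2022) gave a correct proof by studying the cubes of two nested maximum classes of dimensions $d-1$ and $d$. Rubinstein and Rubinstein (2022) simplified and extended it, using complements and projections of extremal classes. Guan (2026) proved a more general form of the step from $d-1$ to $d$. His argument is an induction on the instance space through both restrictions and reductions, followed by a propagation of multiplicities along the edges of the cube. All three works establish that no two concepts "clash", and a further counting argument then passes from concepts to samples.

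The contributions of this paper are as follows.

1. We prove the main theorem of SSYZ in full (Theorem 7), assuming the reduction property only for the class being compressed. The step from $d-1$ to $d$, where the difficulty lies, consists of one identity (Lemma 9) and its evaluation at one concept (Lemma 10). This step applies directly to samples. It needs no induction of its own, no matching or non-clashing argument, and no theory of extremal classes. We do not even use that restrictions of maximum classes are maximum.

2. We give a short proof that the Graph-dimension has the reduction property (Theorem 13). The main theorem does not depend on this.

The new part is the verification, and the ingredients of the scheme itself are known. The recursion on a reduction comes from Kuzmin and Warmuth (2007) and SSYZ. The decompression of samples of size $d$ is that of Floyd and Warmuth (1995). For two labels, the rule that selects among these samples is that of Chalopin et al. (2022). The linear algebra in Section 3 is due to Gurvits (1997) and Smolensky (1997), and the count in Section 4 to Welzl (1987) and SSYZ. We prove everything that we use.

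## 2. Preliminaries

Let $X=\{X_1,\dots,X_m\}$, $m\ge 0$, be an instance space in which $X_i$ takes the labels $0,\dots,N_i$, where $N_i\ge1$. A *sample* $S$ is a set of pairs $(X_i,l)$ with $0\le l\le N_i$, at most one for each instance. Its domain is denoted $X(S)$. A *concept* is a sample with domain $X$, and a *class* is a nonempty set of concepts. A sample is *$C$-realizable* if it is contained in a concept of the class $C$.

We write $S|_Y$ for the set of pairs in $S$ whose instance lies in $Y$, and $S-X_t$ for $S|_{X\setminus\{X_t\}}$. Both operations apply to classes elementwise. The *reduction* $C^{X_t}$ consists of those $e\in C-X_t$ whose $N_t+1$ *extensions* $e\cup\{(X_t,l)\}$ all belong to $C$.

Throughout, $\Psi_i$ is a fixed *spanning* family of mappings $\{0,\dots,N_i\}\to\{0,1\}$. This means that every real function on $\{0,\dots,N_i\}$ is a linear combination of its members. In particular, $\Psi_i$ contains a non-constant mapping. Classes on subsets of $X$ use the same families.

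**Definition 1** (Gurvits, 1997; SSYZ) A class $C$ *shatters* $Y\subseteq X$ if there are $\psi_i\in\Psi_i$, for $X_i\in Y$, such that the vectors $(\psi_i(c(X_i)))_{X_i\in Y}$, $c\in C$, exhaust $\{0,1\}^Y$. The *dimension* $\mathrm{VCD}_\Psi(C)$ is the largest size of a shattered set. A class of dimension $d$ is *maximum* if its size equals
$$\Phi_d(X)=\sum_{A\subseteq X,\ |A|\le d}\ \prod_{X_i\in A}N_i .$$

**Definition 2** (SSYZ) A *sample compression scheme* for $C$ is a pair of mappings $(f,g)$ such that, for every $C$-realizable $S$, $g(f(S))$ is a concept and $f(S)\subseteq S\subseteq g(f(S))$. The sets $f(S)$ are its *compression sets*, and its *size* is their largest cardinality. The scheme is *tight* if

(i) there are exactly $|C|$ compression sets, and

(ii) for every $C$-realizable $S$, exactly one compression set $T$ satisfies $T\subseteq S\subseteq g(T)$.

## 3. Interpolation and the Generalized Sauer Bound

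By a *function* we mean a real function on the set of all concepts on $X$. A function has *degree at most $k$* if it is a sum of functions that each depend on the labels of at most $k$ instances. The *indicator* $[S]$ of a sample $S$ is $1$ on the concepts containing $S$ and $0$ on all others.

**Lemma 3** (Gurvits, 1997) *Let $C$ be a class.*

*(a) If $C$ does not shatter $Y$, then every function depending only on $Y$ agrees on $C$ with a function of degree less than $|Y|$.*

*(b) If $\mathrm{VCD}_\Psi(C)\le d$, then every function agrees on $C$ with a function of degree at most $d$, and $|C|\le\Phi_d(X)$.*

*(c) If $C$ is maximum of dimension $d$, then a function of degree at most $d$ that vanishes on $C$ vanishes everywhere.*

**Proof** (a) Since the families are spanning, it suffices to treat a product $z\mapsto\prod_{X_i\in Y}\psi_i(z(X_i))$ with $\psi_i\in\Psi_i$. Under these mappings $C$ misses some binary vector, say $(1-a_i)_{X_i\in Y}$. Hence
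$$\prod_{X_i\in Y}\bigl(\psi_i(c(X_i))-a_i\bigr)=0\qquad\text{for all }c\in C. \tag{1}$$
Expanding (1) expresses the product, on $C$, through products with fewer factors.

(b) and (c). Every function has degree at most $m$, and (a) lowers the degree as long as it exceeds $d$. So restriction to $C$ maps the space $V$ of functions of degree at most $d$ onto $\mathbb R^C$.

The space $V$ is spanned by the indicators $[T]$ with $|T|\le d$. Since the label indicators of an instance sum to $1$, those $T$ that avoid the label $0$ suffice. There are $\Phi_d(X)$ of them, so $|C|\le\dim V\le\Phi_d(X)$. If $C$ is maximum, equality holds and the restriction map is injective. ■

## 4. The Reduction Property

**Definition 4** A class $C$ has the *reduction property* if, for each $t$, every $e\in C-X_t$ with two distinct extensions in $C$ belongs to $C^{X_t}$. The notion $\mathrm{VCD}_\Psi$ has the reduction property, in the sense of SSYZ, if every maximum class on $X$ has it.

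**Lemma 5** *Let $C$ be maximum of dimension $d\ge1$ and have the reduction property. Then each $C^{X_t}$ is maximum of dimension $d-1$ and has the reduction property.*

**Proof** Put $D=C^{X_t}$ and $X'=X\setminus\{X_t\}$. The reduction property, together with Lemma 3(b) for $C-X_t$, gives
$$N_t|D|=|C|-|C-X_t|\ \ge\ \Phi_d(X)-\Phi_d(X')=N_t\,\Phi_{d-1}(X').$$
If $D$ shatters $Y$, then $C$ shatters $Y\cup\{X_t\}$, using any non-constant member of $\Psi_t$. Thus $\mathrm{VCD}_\Psi(D)\le d-1$. As $\Phi_k(X')$ is strictly increasing for $0\le k\le m-1$, Lemma 3(b) forces $D$ to be maximum of dimension $d-1$.

Suppose that two concepts of $D$ differ only at $X_s$. For each label $l$, their extensions by $(X_t,l)$ lie in $C$ and differ only at $X_s$. These extensions therefore stay in $C$ under every change of the label at $X_s$. Since this holds for all $l$, the two concepts stay in $D$ under every such change. ■

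**Corollary 6** *Let $C$ be as in Lemma 5. For every $A\subseteq X$ of size $d$ there is a sample $b_A$ with domain $X\setminus A$ such that $T\cup b_A\in C$ for all samples $T$ with domain $A$.*

**Proof** Reduce $C$ by the instances of $A$, one after another. The result is nonempty by Lemma 5, and any member of it serves as $b_A$. ■

## 5. Tight Compression Schemes for Maximum Classes

This section proves the main theorem.

**Theorem 7** *Every maximum class $C$ with the reduction property has a tight sample compression scheme of size $\mathrm{VCD}_\Psi(C)$. In particular, if $\mathrm{VCD}_\Psi$ has the reduction property, then every maximum class has such a scheme.*

Until the proof of the theorem, $C$ denotes a maximum class of dimension $d\ge1$ with the reduction property. We fix samples $b_A$ as in Corollary 6.

### 5.1 An Identity for Floyd and Warmuth's Compression Sets

**Definition 8** For a sample $T$ of size $d$, put $\widehat T=T\cup b_{X(T)}\in C$. We call $T$ a *candidate* for a sample $S$ if $T\subseteq S\subseteq\widehat T$.

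The candidates are the subsamples to which Floyd and Warmuth's scheme may compress $S$. There can be several.

**Lemma 9** *For every sample $S$ there is a function $q$ of degree less than $d$ such that*
$$[S]\ =\ q+\sum_{T\text{ candidate for }S}[T]\qquad\text{on }C. \tag{2}$$

**Proof** By Lemma 3(b), we can write $[S]=\sum_A p_A$ on $C$, where $A$ ranges over the subsets of $X$ of size $d$ and $p_A$ depends only on $A$. Fix $A$. For every concept $z$ on $X$, the concept $z|_A\cup b_A$ lies in $C$, so
$$[S](z|_A\cup b_A)\ =\ p_A(z)+\sum_{A'\ne A}p_{A'}(z|_A\cup b_A).$$
Regard both sides as functions of $z$. The last sum has degree less than $d$, because the term for $A'$ depends only on $A\cap A'$.

The left side is $[S|_A]$ if $S|_{X\setminus A}\subseteq b_A$, and zero otherwise. It therefore has degree less than $d$ unless both $S|_{X\setminus A}\subseteq b_A$ and $A\subseteq X(S)$, that is, unless $S|_A$ is a candidate for $S$.

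Thus, up to a function of degree less than $d$, $p_A$ is $[S|_A]$ if $S|_A$ is a candidate, and zero otherwise. Summing over $A$ gives (2). ■

### 5.2 Selecting One Compression Set

Put $D=C^{X_m}$, which is maximum of dimension $d-1$ by Lemma 5. Call a sample $S$ *forbidden* if $S-X_m$ is not $D$-realizable. Every sample that contains a forbidden sample is itself forbidden.

**Lemma 10** *Every forbidden $C$-realizable sample $S$ has exactly one forbidden candidate.*

**Proof** Choose $c\in C$ containing $S$, and let
$$B=\bigl\{\,e\cup\{(X_m,c(X_m))\}\ :\ e\in D\,\bigr\}\subseteq C .$$
This is a copy of $D$ with a constant label at $X_m$, so it shatters no set of size $d$.

Let $T$ be a candidate for $S$ that is not forbidden. Since $T\subseteq c$ and $T-X_m$ is $D$-realizable, some concept of $B$ contains $T$. Hence $B\cup\{c\}$ has the same restriction to $X(T)$ as $B$, and does not shatter $X(T)$. By Lemma 3(a), $[T]$ agrees on $B\cup\{c\}$ with a function of degree less than $d$. Absorbing all these terms of (2) into $q$, we obtain
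$$[S]\ =\ q'+\sum_{T\text{ forbidden candidate for }S}[T]\qquad\text{on }B\cup\{c\}, \tag{3}$$
where $q'$ has degree less than $d$.

All samples in (3) are forbidden, so their indicators vanish on $B$. Hence so does $q'$. With the label of $X_m$ fixed to $c(X_m)$, the function $q'$ thus has degree at most $d-1$ and vanishes on $D$. It is then zero by Lemma 3(c), and in particular $q'(c)=0$.

Every indicator in (3) equals $1$ at $c$. So the sum in (3) has exactly one term. ■

**Proof of Theorem 7.** For $T\subseteq c\in C$, define the *interval* $I(T,c)=\{S: T\subseteq S\subseteq c\}$, with *lower end* $T$ and *upper end* $c$. We show by induction on $d=\mathrm{VCD}_\Psi(C)$ that the $C$-realizable samples can be partitioned into intervals whose largest lower end has size $d$.

If $d=0$, then $C=\{c\}$ and we take $I(\emptyset,c)$. If $d\ge1$, then $D=C^{X_m}$ has such a partition by Lemma 5 and the induction hypothesis. For each of its intervals $I(T,e)$, the samples $S$ with $S-X_m\in I(T,e)$ are partitioned by
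$$I\bigl(T,\ e\cup\{(X_m,0)\}\bigr)\quad\text{and}\quad I\bigl(T\cup\{(X_m,l)\},\ e\cup\{(X_m,l)\}\bigr),\quad 1\le l\le N_m .$$
The first of these receives the samples in which $X_m$ is absent or has label $0$. Together, these intervals partition the samples that are not forbidden, and their largest lower end has size $d$. By Lemma 10, the intervals $I(T,\widehat T)$, with $T$ forbidden and of size $d$, partition the forbidden $C$-realizable samples. This completes the induction.

For each interval $I(T,c)$ of the partition, set $g(T)=c$, and set $f(S)=T$ for all $S\in I(T,c)$. Distinct intervals have distinct lower ends, so this defines a scheme of size $d$ with one compression set per interval. Condition (ii) of Definition 2 says that each realizable sample lies in exactly one interval, which we have shown. An interval contains exactly one concept, its upper end, and every concept of $C$ lies in exactly one interval. So there are $|C|$ intervals, which is condition (i). ■

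**Example 1** Let three instances have the labels $0,1,2$, and write concepts as words. The class
$$C=\{000,\,100,\,200,\,110,\,120,\,111,\,112\}$$
is maximum of dimension $1$ and has the reduction property. Here $D=\{11\}$. The forbidden sample $S=100$ has two candidates, and (2) reads
$$[S]=-1+[\{(X_1,1)\}]+[\{(X_2,0)\}]\qquad\text{on }C.$$
Only the second candidate is forbidden, so $f(S)=\{(X_2,0)\}$.

**Remark 11** Binary classes always have the reduction property, and for them the scheme needs no labels. Indeed, let $|Y|\le d$. All $2^{|Y|}$ samples with domain $Y$ are realizable, by Corollary 6 if $d\ge 1$ and trivially if $d=0$. By condition (ii), $T\mapsto g(T)|_Y$ is a bijection from the compression sets with $X(T)\subseteq Y$ onto these samples. Induction on $|Y|$ shows that exactly one compression set has domain $Y$. This recovers the unlabeled compression theorem of Chalopin et al. (2022).

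**Remark 12** Lemma 10 does not assert the refuted uniqueness claim. Applied to concepts, it shows that $T\mapsto\widehat T$ matches the forbidden samples of size $d$ bijectively to the forbidden concepts of $C$. Other matchings by containment may exist. It is the additional requirement $S\subseteq\widehat T$ that singles out this one.

## 6. The Graph-Dimension

The Graph-dimension (Natarajan, 1989) is $\mathrm{VCD}_\Psi$ for the families $\Psi_i$ that consist of the indicators of single labels. SSYZ (Theorem 44) showed that it has the reduction property. Lemma 3 gives a direct proof.

**Theorem 13** *If each $\Psi_i$ contains the indicator of every label of $X_i$, then $\mathrm{VCD}_\Psi$ has the reduction property.*

**Proof** Let $C$ be maximum of dimension $d$. Suppose that some $e\in C-X_t$ has two extensions in $C$ and an extension $z\notin C$. By Lemma 3(b), $C\cup\{z\}$ shatters a set $Y$ of size $d+1$. As $C$ does not shatter $Y$, the sample $z|_Y$ is not $C$-realizable. In particular, $X_t\in Y$.

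Put $A=Y\setminus\{X_t\}$, $u_i=[\{(X_i,z(X_i))\}]$ and $v_l=[\{(X_t,l)\}]$. By (1), for each label $l$ of $X_t$ there are constants $a_l,a_{l,i}\in\{0,1\}$ such that
$$P_l=(v_l-a_l)\prod_{X_i\in A}(u_i-a_{l,i})$$
vanishes on $C$. For $l=z(X_t)$ we may take all these constants to be $0$, so that $P_l=[z|_Y]$.

Let $P=\sum_lP_l$. Since $\sum_l v_l=1$, the terms of $P$ that involve all of $Y$ add up to $\prod_{X_i\in A}u_i$. So $P$ has degree at most $d$, and $P=0$ by Lemma 3(c).

For each $l\ne z(X_t)$, one of the two extensions $c\in C$ of $e$ has $c(X_t)\ne l$, and then $P_l(z)=P_l(c)=0$. Therefore $P(z)=[z|_Y](z)=1$, a contradiction. ■

By Theorems 7 and 13, every class that is maximum for the Graph-dimension has a tight scheme whose size equals that dimension.
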